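\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic,algorithm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{The Antistalling Pivot Rule with Greedy Guides\\ Can Be Exponential for Every Entering Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Antistalling Pivot Rule with Greedy Guides}
\institute{}
\maketitle

\begin{abstract}
The antistalling pivot rule of Kukharenko and Sanit\`a leaves a non-optimal vertex of a linear program (LP) with $n$ variables and $m$ equations after at most $n-m-1$ degenerate simplex pivots. It needs an improving feasible direction, the \emph{guide}, and any improving variable in the support of the guide may enter the basis.

The natural guide points to an optimal solution. It yields polynomially many pivots for several classes of LPs, and one may hope that a good choice of the entering variable extends this to all LPs.

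We show that no such choice exists. We construct LPs with $n=O(r)$ variables and a starting basis from which every run of the rule follows the same path of at least $2^r$ edges, for all entering choices and all ways of breaking ties. This holds as long as each guide points to the optimum, or to any feasible point that closes a $2^{-r}$ fraction of the optimality gap. In contrast, for every LP with an optimal solution, guides can be chosen adaptively so that every run reaches an optimal vertex in $n^{O(\log n)}$ pivots.
\end{abstract}

\section{Introduction}

The simplex algorithm~\cite{dantzig} solves a linear program (LP) by exchanging one basic variable at a time. We call an exchange a \emph{simplex pivot} if the reduced cost of the entering variable is improving and the leaving variable attains the minimum in the ratio test. At a degenerate vertex such a pivot may change the basis without moving the solution. A long sequence of these degenerate pivots is known as \emph{stalling}, and it can have exponential length even for network flows~\cite{cunningham}.

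Kukharenko and Sanit\`a~\cite{ks}, extending a result of Kabadi and Punnen~\cite{kp} on totally unimodular matrices, showed that stalling can be avoided with some advice. Suppose that the LP is in standard equality form with $n$ variables and $m$ equations. At a vertex $x$, their \emph{antistalling rule} receives a better feasible point $\tilde x$. We call $\tilde x$ the \emph{target} and $\tilde x-x$ the \emph{guide}. The rule lets an improving variable from the support of the guide enter, and it uses the guide to select the leaving variable. It moves to a new vertex after at most $n-m-1$ degenerate pivots, and there it receives a new target.

The obvious target is an optimal vertex $x^\star$. With this target, and with Dantzig's choice among the eligible entering variables, the total number of pivots is polynomial in $n$ and $\Delta/\delta$, where $\Delta$ and $\delta$ are the largest and the smallest non-zero coordinate of a basic feasible solution. This is Theorem~3 of~\cite{ks}, which builds on~\cite{km}. Sanit\`a~\cite{sanita} recently proved that the same target, with suitable tie-breaking, gives $O(d^3)$ pivots on every $0/1$ polytope in $\Real^d$. It also performs well in the experiments of~\cite{ks}. That paper closes by asking how well the edge that is finally taken approximates the guide, and by proposing the study of other entering choices, such as steepest edge or shadow vertex.

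These questions are the subject of the present paper. Could some entering choice turn the bound of~\cite{ks} into one that is polynomial in $n$ and $\log(\Delta/\delta)$, or at least subexponential in $n$? We prove that the answer is no, for a much larger family of targets than $x^\star$. Call a target \emph{$\theta$-greedy} at $x$ if it improves on $x$ by at least $\theta$ times the optimality gap of $x$. An optimal solution is $1$-greedy, and the end point of a greatest-improvement circuit step is $1/n$-greedy (see, e.g.,~\cite{dhl}). By a \emph{run} of the rule we mean an execution with arbitrary choices among the eligible entering variables and among tied leaving variables. Our main result, proved in Section~\ref{sec:lower}, is the following.

\begin{theorem}\label{th:lower}
For every integer $r\ge1$ there is an LP in standard equality form with $n=O(r)$ variables, encoding length polynomial in $r$, a bounded feasible region and a unique optimal solution, together with a feasible basis and a path of at least $2^r$ edges, such that the following holds.

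Every run of the antistalling rule that starts at this basis and uses only $2^{-r}$-greedy targets follows this path. It performs at least $n-m-3$ degenerate pivots before each edge of the path.
\end{theorem}

The choices in a run may be randomized, may depend on the history, and may use unlimited computation. The targets may change from vertex to vertex. Since $\log(\Delta/\delta)$ is polynomial in $n$ for these LPs, the dependence on $\Delta/\delta$ in~\cite{ks} cannot be made polylogarithmic by any entering rule or tie-breaking rule. Moreover, each of these runs comes within two pivots of the bound $n-m-1$ at exponentially many consecutive vertices.

The closest earlier example that we know is due to Black, Kafer and Sanit\`a~\cite{bks}. They exhibit a basis of a $0/1$ LP from which the only edge reachable by simplex pivots has an arbitrarily poor gain. That example concerns one step, and by~\cite{sanita} the loss can be recovered in polynomially many pivots. Starting with~\cite{kleeminty}, superpolynomial lower bounds have been found for many individual pivot rules. Recent ones cover whole classes, namely steepest edge rules in any norm and shadow rules with any projection~\cite{black,blackxue}, and certain rules based on rankings~\cite{dlmm}. Each of these classes restricts how the entering variable is selected. Theorem~\ref{th:lower} allows any selection among the eligible variables.

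In Section~\ref{sec:upper} we show that the greedy targets are to blame. An argument of Kalai and Kleitman~\cite{kalai,kk} adapts to the antistalling rule and gives the following.

\begin{theorem}\label{th:upper}
For every LP in standard equality form that has an optimal solution, and every feasible starting basis, the targets can be chosen adaptively among the vertices so that every run of the antistalling rule reaches an optimal vertex after at most $(2(n-m)+2)^{\lfloor\log_2 n\rfloor+1}$ non-degenerate pivots. Each of them is preceded by at most $n-m-1$ degenerate pivots.
\end{theorem}

The same argument shows that on \emph{non-degenerate} LPs some entering choice makes the target $x^\star$ quasi-polynomial as well. So degeneracy is necessary in Theorem~\ref{th:lower}. We emphasize that Theorem~\ref{th:lower} is about the antistalling rule and gives no lower bound for arbitrary sequences of simplex pivots. Also, we find the targets in Theorem~\ref{th:upper} by solving LPs, so that theorem is a statement about existence.

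\section{An exponential lower bound}\label{sec:lower}

This section contains the proof of Theorem~\ref{th:lower}. We first restate the rule geometrically and describe the idea of the construction.

\subsection{Preliminaries}

It is convenient to write LPs as
\begin{equation}\label{eq:LP}
\max\{c(x): x\in P\},\qquad P=\{x\in\Real^d: g(x)\ge0 \text{ for all } g\in G\},
\end{equation}
where $c$ is linear, $G$ is a family of $n$ affine functions called \emph{constraints}, and $P$ has a vertex. Taking the values $g(x)$ as variables gives an LP in standard equality form with $n$ variables and $m=n-d$ equations. Conversely, every feasible LP in that form with independent equations arises in this way.

We describe a feasible basis at a vertex $x$ by its non-basic set $N$. It consists of $d$ constraints that vanish at $x$ and have independent linear parts. The \emph{ray} of $f\in N$ is the direction $z$, unique up to scaling, along which $f$ increases and the other members of $N$ stay constant. The variable $f$ is improving if $c(z)>0$. Let
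\[
C(x):=\{p\in\Real^d: g(p)\ge0 \text{ for all } g\in G \text{ with } g(x)=0\}.
\]

Algorithm~\ref{alg} is the antistalling rule of~\cite{ks} in this notation, with the choice of the entering variable left open. The \emph{guide point} $p$ is $x$ plus the current guide. The non-degenerate branch is Case~I of~\cite{ks}. The degenerate branch is their Case~II if $p$ does not move, and their Case~III followed by Case~II otherwise.

\begin{algorithm}[h]
\caption{The antistalling rule at one vertex.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A vertex $x$ with non-basic set $N$, and a target $\tilde x\in P$ with $c(\tilde x)>c(x)$.
\STATE Set $p:=\tilde x$.
\STATE Choose any $f\in N$ with $f(p)>0$ whose ray $z$ satisfies $c(z)>0$.
\IF{$p+\alpha z\in C(x)$ for all $\alpha\ge0$}
\STATE Move from $x$ along $z$ to the next vertex. Replace $f$ in $N$ by any constraint that blocks this move, and stop.
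\ELSE
\STATE Move $p$ along $z$ as far as $C(x)$ allows. Replace $f$ in $N$ by any constraint of $C(x)$ that blocks this move, and go to line 2.
\ENDIF
\end{algorithmic}
\end{algorithm}

The guide point traces a polygonal line, which we call the \emph{trajectory}. Each iteration contributes one \emph{leg}. For a degenerate pivot this is a closed segment, possibly a single point. For the final pivot we take the whole half-line $\{p+\alpha z:\alpha\ge0\}$. A constraint is \emph{locked} on a leg if an earlier degenerate pivot at $x$ has put it into $N$. The following facts are immediate.
\begin{itemize}
\item[(T1)] Every point $p$ of the trajectory satisfies $p\in C(x)$ and $c(p)>c(x)$.
\item[(T2)] A locked constraint vanishes at the guide point. Hence it is never chosen in line~2, and it vanishes on the rest of the trajectory.
\item[(T3)] If $g\in N\setminus\{f\}$ is not locked on the current leg, then $g$ belongs to the initial non-basic set, and $g(p)=g(\tilde x)$ on this leg.
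\end{itemize}
By (T1), a choice in line~2 always exists. By (T2), there are at most $d-1$ degenerate pivots. We write $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$.

\subsection{A geometric intuition}

We start from a long monotone path, obtained by repeatedly folding an interval. Such folds are a standard source of exponentially many vertices~\cite{kleeminty,btn}. The polytope around this path has many shortcuts, and our task is to make them unreachable. To this end we keep the guide point in a tube around the line of the next edge. The last leg is a half-line, so it will be forced to be parallel to that edge.

The tube cannot simply be imposed by constraints, as it would cut off the rest of the path. Instead we exploit (T2). For a tiny $\kappa>0$, consider the polygon
\[
|u|+\kappa\,(|s|-1)^+\le1 .
\]
It allows $|s|$ to be as large as $1+1/\kappa$. However, its two edges with $|u|=1$ are short. If the guide point hits one of them, then the corresponding constraint gets locked, and $|s|\le1$ holds until the rule leaves the vertex. So the bound on $s$ is \emph{conditional}: it takes effect once $u$ hits its own bound.

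We must make sure that this happens before $s$ has moved far. By (T3), the constraints inherited from the previous edge keep their values while they remain non-basic. We design them so that auxiliary variables such as $u$ have to follow the motion of $s$. The constraints of the next edge leave these variables much less room, so a small motion already makes one of them hit its bound.

The room cannot shrink forever, since we reuse linearly many constraints exponentially often. Conditional bounds solve this problem too. Eight auxiliary variables take turns. On each edge one of them is controlled only conditionally, and on the following edge it starts again with a large bound.

Finally, the constraints of an edge must be tight on that edge. We therefore multiply all bounds by a coordinate $\tau$, which is zero on the path and very large at every greedy target.

\subsection{The construction}

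Fix $r\ge1$ and set
\[
\eps:=10^{-8}4^{-r},\quad \kappa:=\eps^8,\quad H:=10^7,\quad M:=2^{r+3},\quad \Lambda:=13\cdot2^rM/\eps,\quad J:=2^{r+2}-1 .
\]

\paragraph{The path.}
For $a\in\{0,1,2,3\}$ and $0\le k\le r$, let $Z_{a,k}:=[a,a+1]+2^{k+3}\Int$ and
\[
\varphi_{a,k}(\lambda):=\min\{\dist(\lambda,Z_{a,k}),\,2^{k+2}-1\}.
\]
Between consecutive integers these functions are affine, with slope $0$ or $\pm1$. For $4\le\lambda\le J+1$ we have $\varphi_{a,r}(\lambda)=\lambda-a-1$. For $k<r$, the set $Z_{a,k}$ is the union of $Z_{a,k+1}$ and $Z_{a,k+1}+2^{k+3}$, and the distance to the latter set is $2^{k+3}-1-\varphi_{a,k+1}$. Hence
\begin{equation}\label{eq:fold}
\varphi_{a,k}=\min\{\varphi_{a,k+1},\ 2^{k+3}-1-\varphi_{a,k+1},\ 2^{k+2}-1\}.
\end{equation}
The third term attains this minimum exactly on the intervals $[j,j+1]$ with $j\equiv a+2^{k+2}\pmod{2^{k+3}}$. We call them the \emph{plateaus} of $(a,k)$. At an end point of a plateau, the minimum is attained by the third term and by one other term. Everywhere else it is attained by exactly one term. Every plateau starts at an integer $j\equiv a\pmod4$, and for fixed $a$ the plateaus of different $k$ are disjoint.

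A \emph{gate} is a pair $\gamma=(a,k)$ with $0\le k<r$. Our LP has the coordinates $\lambda$ and $\tau$, and for each gate a coordinate $w_{a,k}$ and eight coordinates $v_{\gamma,b}$, indexed by $b\in\Int/8\Int$. Thus $d=36r+2$. We abbreviate $w_{a,r}:=\lambda-a-1$. The three \emph{forms} of the gate $(a,k)$ are the affine functions
\[
s^{\uparrow}:=w_{a,k+1}-w_{a,k},\qquad s^{\downarrow}:=2^{k+3}-1-w_{a,k+1}-w_{a,k},\qquad s^{\circ}:=2^{k+2}-1-w_{a,k}.
\]
We also define eight \emph{clocks} $L_i$, $i\in\Int/8\Int$, by $L_a:=w_{a,0}$ and $L_{a+4}:=3-w_{a,0}$.

Consider the curve given by $4\le\lambda\le J+1$, $w_{a,k}=\varphi_{a,k}(\lambda)$, $\tau=0$ and $v=0$. Let $x^j$ be its point with $\lambda=j$. The curve is the union of the segments $E_j:=[x^j,x^{j+1}]$ for $4\le j\le J$. By~\eqref{eq:fold}, all forms are non-negative on the curve, and each gate has exactly one form that vanishes on $E_j$. We call it the \emph{active} form. On the curve we have
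\[
L_i=\min\{\dist(\lambda,[i,i+1]+8\Int),\,3\},
\]
so $L_i$ vanishes precisely on the segments $E_j$ with $j\equiv i\pmod8$.

\paragraph{The constraints.}
We introduce a \emph{block} $(\gamma,i,s)$ for every gate $\gamma=(a,k)$, every \emph{phase} $i\in\Int/8\Int$ and every form $s$ of $\gamma$, except that $s=s^\circ$ is only allowed if $i\equiv a\pmod 4$. The \emph{weight} of the block is
\[
\omega:=\begin{cases}
10 & \text{if } i\equiv a+1\pmod4,\\
10^3 & \text{if } s=s^\circ,\\
10^5 & \text{otherwise.}
\end{cases}
\]
Write $R:=4^{-k}$ and $u_t:=\eps^t\,v_{\gamma,i+t}$ for $t=0,\dots,7$. The block consists of the seven \emph{rows}
\begin{equation}\label{eq:row}
|u_t|+\kappa\,(|s|-R\tau)^++\kappa\,(|u_0|-H\tau)^+\ \le\ \omega\tau+2s+\eps L_i+\ell_t,\qquad t=1,\dots,7,
\end{equation}
where
\[
(\ell_1,\dots,\ell_7):=(0,\ s,\ -s,\ u_1,\ -u_1,\ \tau,\ -\tau).
\]
Apart from the factors $\kappa$, the three terms on the left of~\eqref{eq:row} are the maxima of the sets of affine \emph{pieces}
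\[
\{u_t,\,-u_t\},\qquad\{0,\ s-R\tau,\ -s-R\tau\},\qquad\{0,\ u_0-H\tau,\ -u_0-H\tau\}.
\]
Each row stands for the $18$ linear constraints obtained by \emph{selecting} one piece from each set. We will use the following observation several times.
\begin{itemize}
\item[(S)] If a point satisfies a row and one constraint of this row vanishes there, then each piece selected by this constraint is a largest one in its set at that point.
\end{itemize}

The polytope $P$ is defined by all blocks, by $\tau\ge0$, and by the \emph{box constraints} $|\xi|\le M(1-\tau/\Lambda)$ for every coordinate $\xi$ other than $\tau$. The objective function is
\[
c:=\lambda+\eps\tau .
\]
There are $O(r)$ constraints, and their coefficients are rational numbers with $O(r)$ bits.

We say that a non-basic set at $x^j$ is \emph{regular} if all but one of its members vanish on $E_{j-1}$.

\begin{lemma}\label{lem:structure}
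The LP has a unique optimal solution, and the following statements hold.
\begin{itemize}
\item[(a)] The curve lies in $P$. The constraints that vanish at one of its points are $\tau\ge0$ and all constraints of the blocks $(\gamma,i,s)$ with $s=L_i=0$ at this point.
\item[(b)] For $5\le j\le J$, the point $x^j$ is a vertex and has a regular non-basic set. For $5\le j<J$, the segment $E_j$ is an edge.
\item[(c)] Let $\tilde x$ be a $2^{-r}$-greedy target at some $x^j$, and let $\tilde\tau$ be its $\tau$-coordinate. Then $\tilde\tau>0$. If a constraint of a block is written as $\beta\tau+h$, with $h$ independent of $\tau$, then $|h(\tilde x)|\le\eps\tilde\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
If all coordinates other than $\tau$ have absolute value at most $M$, then every form has absolute value at most $3M$. Hence $|h|\le12M$ at such a point, for every constraint $\beta\tau+h$ of a block. We also have $\beta\ge9$. So the point $x^\star$ with $\tau=\Lambda$ and all other coordinates zero is feasible. On $P$ we have $0\le\tau\le\Lambda$ and $c\le M(1-\tau/\Lambda)+\eps\tau$. Since $\eps\Lambda>M$, the point $x^\star$ is the unique optimum.

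For (c), note that $c(x^j)\ge0$ implies $c(\tilde x)\ge2^{-r}c(x^\star)=13M$. Thus $\eps\tilde\tau\ge12M$.

For (a), the box constraints hold strictly on the curve. There, each constraint of the block $(\gamma,i,s)$ equals $qs+\eps L_i$ for a constant $q\ge1-\kappa>0$, and both $s$ and $L_i$ are non-negative.

For (b), suppose that all constraints of a block vanish at a point. Comparing the pieces gives $\tau=s=u_0=\dots=u_7=0$. The active forms on $E_j$ determine all $w_{a,k}$ from $\lambda$. So the constraints vanishing on $E_j$ define the line through $E_j$. Now take $d-1$ independent constraints vanishing on $E_{j-1}$, and add one constraint of a block vanishing on $E_j$. The latter is zero at $x^j$ and positive at $x^{j-1}$, so we obtain a regular non-basic set at $x^j$. Finally, for $5\le j<J$ the segment $E_j$ joins two vertices and lies in a face of dimension one. \qed
\end{proof}

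\subsection{Proof of Theorem~\ref{th:lower}}

Fix $j$ with $5\le j<J$, and let $i$ be its residue modulo $8$. We study one execution of Algorithm~\ref{alg} at $x^j$, starting from a regular non-basic set and a $2^{-r}$-greedy target $\tilde x$. Let $C:=C(x^j)$.

For a gate $\gamma$, we now let $s$ and $s'$ denote its active forms on $E_j$ and $E_{j-1}$, respectively. We write $s_\gamma$ when the gate has to be named. The gate is \emph{steady} if $s$ and $s'$ are the same form, and \emph{switching} otherwise. A gate is switching exactly if $j$ is an end point of one of its plateaus. So for each $a$ at most one gate $(a,k)$ is switching.

We call $(\gamma,i,s)$ the \emph{new} block of $\gamma$, and we reserve $\omega$ and $u_t$ for it. The \emph{old} block is $(\gamma,i-1,s')$, and its quantities carry a prime. By definition,
\begin{equation}\label{eq:shift}
u'_t=\eps\,u_{t-1}\quad(1\le t\le7),\qquad\quad \kappa\,u'_0=\eps\,u_7 .
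\end{equation}

A constraint is \emph{stray} if it vanishes at $x^j$ but not on $E_j$. By Lemma~\ref{lem:structure}(a), the stray constraints of $\gamma$ lie in blocks other than the new one, with phase $i-1$ or $i$ and with form $s$ or $s'$. For a steady gate this leaves only the old block. For a switching gate we have the following.
\begin{itemize}
\item[(W)] The new block has weight $\omega\le10^3$, and every block with a stray constraint has weight at least $100\,\omega$.
\end{itemize}
Indeed, if a plateau starts at $j$, then $i\equiv a\pmod4$ and $s=s^\circ$. So $\omega=10^3$, while all other blocks of phase $i-1$ or $i$ have weight $10^5$. If a plateau ends at $j$, then $i\equiv a+1\pmod4$ and $s'=s^\circ$. So $\omega=10$, the block $(\gamma,i,s')$ does not exist, and all blocks of phase $i-1$ have weight at least $10^3$.

From now on all functions are evaluated at a point $p$ of the trajectory. Let
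\[
\mu:=\lambda-j,\qquad \rho:=\tau+\eps|L_i|,\qquad U:=\max_{1\le t\le7}|u_t|,
\]
where $U$ depends on the gate. By (T1) we have $\tau\ge0$ and $\mu>-\eps\tau$.

\begin{lemma}\label{lem:basic}
The following inequalities hold on the trajectory.
\begin{itemize}
\item[(a)] $s\ge-\omega\rho/2$ and $U\le2\omega\rho+4s^+$ for every gate.
\item[(b)] $|s'-s-\mu|\le\sum_{l>k}|s_{(a,l)}|$ for every switching gate $(a,k)$.
\item[(c)] $|L_i|\le\sum_\gamma|s_\gamma|$ and $|L_{i-1}-\mu|\le\sum_\gamma|s_\gamma|$.
\end{itemize}
\end{lemma}

\begin{proof}
The new block holds on $C$. Its first row gives $0\le|u_1|\le\omega\rho+2s$, and its other rows give $|u_t|\le\omega\rho+2s+\ell_t$. This proves (a).

Let $\hat p$ be the point on the line through $E_j$ that has the same $\lambda$-coordinate as $p$. The form $s_{(a,l)}$ vanishes at $\hat p$. Up to a constant, it equals $e\,w_{a,l+1}-w_{a,l}$ with $e\in\{0,\pm1\}$. By downward induction on $k$,
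\[
|w_{a,k}(p)-w_{a,k}(\hat p)|\le\sum_{l\ge k}|s_{(a,l)}(p)| .
\]
For a switching gate, one of $s$ and $s'$ is $s^\circ$, so $s'-s$ equals $\pm w_{a,k+1}$ up to a constant. This function is zero at $x^j$ and positive inside $E_j$. Hence it has slope one on $E_j$, and its value at $\hat p$ is $\mu$. This proves (b). Similarly, each clock equals some $\pm w_{a,0}$ up to a constant, and at $\hat p$ we have $L_i=0$ and $L_{i-1}=\mu$. This proves (c). \qed
\end{proof}

The next lemma says that a gate can hardly move before one of its constraints is locked.

\begin{lemma}\label{lem:sensor}
Suppose that $p$ lies on a leg on which no constraint of the gate $\gamma$ is locked, and that $s\le s'+\rho$ at $p$. Then
\[
X:=\max\{|s'|,\ |u'_1|,\ |\tau-\tilde\tau|\}\le10^6\eps\rho .
\]
\end{lemma}

\begin{proof}
Let $N$, $f$ and $z$ be those of the leg. The constraints of $\gamma$ in $N\setminus\{f\}$ come from the initial non-basic set, which is regular. So all of them, with at most one exception, belong to the old block.

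We claim that $N\setminus\{f\}$ contains a constraint from at least five of the rows $2,\dots,7$ of the old block. For $t\ge2$, the variable $u'_t$ occurs in the old block only in row $t$. If two of these rows were missing, then two coordinates of $v_\gamma$ would occur in no member of $N\setminus\{f\}$ other than the exceptional one. Some non-zero direction supported on these two coordinates would then keep all of $N\setminus\{f\}$ constant. It would be a multiple of $z$, which is impossible because $c$ does not depend on $v$ and $c(z)>0$.

Let $g=\beta\tau+h$ be a member of $N\setminus\{f\}$ from row $t\ge2$ of the old block, and put $\sigma:=\tau-\tilde\tau$. By (T3) and Lemma~\ref{lem:structure}(c),
\[
|\beta\sigma+h(p)|=|h(\tilde x)|\le\eps\tilde\tau\le\eps(\rho+X).
\]
The expression $\beta\sigma+h(p)$ is $g(p)$ with $\tau$ replaced by $\sigma$. So it equals $A+m_t\pm u'_t-\kappa\zeta$, where
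\[
A:=\omega'\sigma+2s'+\eps L_{i-1},\qquad (m_2,\dots,m_7):=(s',\,-s',\ u'_1,\,-u'_1,\ \sigma,\,-\sigma),
\]
and $|\zeta|\le|u'_0|+(H+2)X$. By~\eqref{eq:shift}, both $|u'_t|$ and $\kappa|u'_0|$ are at most $\eps U$. Also $\kappa(H+2)\le\eps$. Therefore
\[
|A+m_t|\le D:=2\eps U+\eps\rho+2\eps X
\]
for at least five values $t\in\{2,\dots,7\}$.

The numbers $m_t$ form three opposite pairs. The five values of $t$ cover one pair completely, which gives $|A|\le D$. They also meet every pair, which then gives $X\le2D$. Finally, Lemma~\ref{lem:basic}(a) and $s^+\le X+\rho$ yield $U\le(2\cdot10^5+4)\rho+4X$. Hence
\[
X\le(8\cdot10^5+18)\,\eps\rho+20\,\eps X,
\]
and the bound follows. \qed
\end{proof}

We can now define the tube. A point of the trajectory is \emph{confined} if
\begin{equation}\label{eq:confined}
|u_0|\le H\rho\ \text{ and }\ s\le R\rho\ \text{ for every gate},\qquad s\ge-R\rho\ \text{ for every steady gate}.
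\end{equation}

\begin{lemma}\label{lem:stray}
At a confined point we have $\rho\le1.1\,\tau$. Moreover, every stray constraint is positive and has value at least $\tau$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a) and (W), each of the at most four switching gates has $|s|\le500\rho$. Since $\sum_k4^{-k}<2$, we get $\sum_\gamma|s_\gamma|\le2100\rho$. Lemma~\ref{lem:basic}(c) now gives $\rho\le\tau+2100\,\eps\rho$, and so $\rho\le1.1\,\tau$. Together with $\mu>-\eps\tau$, it also shows that $\eps L_i$ and $\eps L_{i-1}$ are at least $-0.01\,\tau$. Furthermore, $U\le2\omega\rho+4\rho\le2.4\,\omega\rho$ for every gate.

Consider a stray constraint $g$ of the gate $(a,k)$, and mark the quantities of its block with a bar. From~\eqref{eq:row} we obtain
\begin{equation}\label{eq:stray}
g\ \ge\ \bar\omega\tau-1.01\,\tau-4\bar s^{\,-}-\big(2\bar U+\kappa|\bar u_0|\big).
\end{equation}

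We first bound $\bar s$. If the gate is steady, then $\bar s=s\ge-\rho\ge-\bar\omega\rho/10$. If it is switching, then the gates $(a,l)$ with $l>k$ are steady, and Lemma~\ref{lem:basic}(b) gives $s'\ge s-\rho$. So both $s$ and $s'$ are at least $-\omega\rho$, and (W) gives $\bar s\ge-\bar\omega\rho/100$. In both cases, $4\bar s^{\,-}\le0.44\,\bar\omega\tau$.

Next we bound the last term of~\eqref{eq:stray}. If the block has phase $i-1$, then~\eqref{eq:shift} and $\max\{U,|u_0|\}\le H\rho$ show that this term is at most $3\eps H\rho\le0.1\,\tau$. If it has phase $i$, then the gate is switching and $\bar u_t=u_t$. The term is then at most $4.8\,\omega\rho+\kappa H\rho\le6\omega\tau$, and (W) applies. In both cases it is at most $0.06\,\bar\omega\tau$.

Since $\bar\omega\ge10$, we conclude that $g\ge0.5\,\bar\omega\tau-1.01\,\tau\ge\tau$. It remains to prove positivity when $\tau=0$. Then $\rho=0$, so $s=u_0=\dots=u_7=0$ for every gate. Thus $p$ lies on the line through $E_j$, and $\mu>0$. All stray constraints are positive at such a point. \qed
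\end{proof}

\begin{lemma}\label{lem:confined}
Every point of the trajectory is confined.
\end{lemma}

\begin{proof}
Call a constraint of a gate \emph{good} if it belongs to the new block, selects the piece $0$ for $(|u_0|-H\tau)^+$, and selects the piece $0$ for $(|s|-R\tau)^+$. For a switching gate we also allow the piece $-s-R\tau$ in the last condition. We proceed by induction on the legs. The induction hypothesis is that every gate with a locked constraint has a good locked constraint. This is vacuous on the first leg. Let $p$ be a point of the current leg. There are three kinds of gates.

\smallskip\noindent
\textbf{Case I:} \emph{The gate has a locked constraint.} A good constraint then vanishes at $p$ by (T2). By (S), we have $|u_0|\le H\tau$. Moreover, either $|s|\le R\tau$, or the gate is switching and $s\le-R\tau$. So the gate satisfies~\eqref{eq:confined}.

\smallskip\noindent
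\textbf{Case II:} \emph{The gate is steady and has no locked constraint.} Since $s=s'$, Lemma~\ref{lem:sensor} applies. Using $u'_1=\eps u_0$ and $10^6\eps\le R/100$, we get
\[
|u_0|\le10^6\rho\qquad\text{and}\qquad|s|\le R\rho/2 .
\]

\smallskip\noindent
\textbf{Case III:} \emph{The gate $(a,k)$ is switching and has no locked constraint.} The gates $(a,l)$ with $l>k$ are steady. By the first two cases, $\sum_{l>k}|s_{(a,l)}|\le R\rho/3$. Lemma~\ref{lem:basic}(b) and $\mu>-\eps\rho$ give $s\le s'+\eps\rho+R\rho/3$. So Lemma~\ref{lem:sensor} applies again, and we get
\[
|u_0|\le10^6\rho\qquad\text{and}\qquad s\le(10^6+1)\,\eps\rho+R\rho/3\le R\rho/2 .
\]

\smallskip
Hence every point of the leg is confined. Now suppose that the leg ends at $p$, and that its pivot locks a constraint $g$ of a gate that had no locked constraint so far. We must show that $g$ is good. Since $g(p)=0$, Lemma~\ref{lem:stray} shows that $g$ is not stray. So it belongs to the new block. The same lemma gives $\rho\le1.1\,\tau$. We have $\tau>0$, for otherwise $\rho=0$ and Lemma~\ref{lem:sensor} would give $\tilde\tau=0$. The bounds of Cases II and III therefore imply the strict inequalities $|u_0|<H\tau$ and $s<R\tau$, and also $s>-R\tau$ if the gate is steady. By (S), the constraint $g$ is good. \qed
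\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
Consider the last leg of the execution at $x^j$, with its $N$, $f$ and $z$. By Lemma~\ref{lem:confined}, it is a half-line of confined points. As it lies in $C$, the coordinate $\tau$ does not decrease along it.

Suppose that $\tau$ increases. By Lemma~\ref{lem:stray}, every stray constraint then tends to infinity along the leg, so none of them belongs to $N\setminus\{f\}$. Thus $N\setminus\{f\}$ consists of $d-1$ independent constraints that vanish on $E_j$, and $z$ is parallel to $E_j$. This is a contradiction, because $\tau$ is constant on $E_j$.

So $\tau$ is constant on the leg, and $\rho$ is bounded by Lemma~\ref{lem:stray}. By~\eqref{eq:confined} and Lemma~\ref{lem:basic}(a), the affine functions $s,u_0,\dots,u_7$ of every gate are bounded on the half-line, and hence constant. It follows that $z$ is parallel to $E_j$. Since $c(z)>0$, the non-degenerate pivot moves to $x^{j+1}$. All members of $N\setminus\{f\}$ vanish on $E_j$, so the next non-basic set is regular, whichever blocking constraint is chosen.

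At most two members of the initial non-basic set at $x^j$ vanish on $E_j$, namely $\tau\ge0$ and the exceptional member. At the end at least $d-1$ members do, and each degenerate pivot adds only one. So there were at least $d-3=n-m-3$ degenerate pivots.

Now start the rule at $x^5$ with a regular non-basic set, which exists by Lemma~\ref{lem:structure}(b). By induction, every run with $2^{-r}$-greedy targets traverses $E_5,\dots,E_{J-1}$. These are $2^{r+2}-6\ge2^r$ edges. \qed
\end{proof}

\begin{remark}
For the target $x^\star$, the lower bound also holds on LPs that are solved by linearly many simplex pivots. Take a pyramid over $P$ whose apex is better than all vertices of $P$ except $x^\star$, and add the base constraint to the initial non-basic set. This constraint vanishes at $x^\star$, so it is never eligible and the runs are unchanged. An unrestricted pivot on it leads to the apex. From there, one execution of Algorithm~\ref{alg} reaches $x^\star$ in at most $d+1$ pivots.
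\end{remark}

\section{Quasi-polynomial bounds for other guides}\label{sec:upper}

We now prove Theorem~\ref{th:upper}. The halving argument is that of Kalai and Kleitman~\cite{kk}, in the monotone form due to Kalai~\cite{kalai}. We only observe that it needs no control over the edge that is taken. It suffices to keep a prescribed set of variables non-basic, and a target can enforce this.

For $F\subseteq G$, let $P_F$ be the face of $P$ on which all members of $F$ vanish. Let $\opt(F)$ be the maximum of $c$ on $P_F$, or $-\infty$ if the face is empty. Suppose that $F\subseteq N$ and that the current vertex $x$ satisfies $c(x)<\opt(F)$. An \emph{$F$-step} is an execution of Algorithm~\ref{alg} whose target is an optimal vertex of $P_F$. The members of $F$ vanish at this target, so they are never eligible. Hence an $F$-step strictly improves $c$ and preserves $F\subseteq N$, whatever choices are made.

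\begin{proof}[of Theorem~\ref{th:upper}]
For $F\subseteq N$ and $W\subseteq G\setminus F$ we define a procedure $\textsc{Search}(F,W)$. It stops as soon as $c(x)=\opt(F)$ or $N\cap W\ne\emptyset$. Call a constraint $g\notin F\cup W$ \emph{alive} if $\opt(F\cup\{g\})\ge c(x)$, and let $Y$ be the set of constraints that are alive when the procedure starts. Unless it stops at once, $N\setminus F$ is a non-empty subset of $Y$. Let $Y^+$ consist of $\lceil|Y|/2\rceil$ members of $Y$ with the largest values $\opt(F\cup\{g\})$. Until it stops, the procedure does the following.
\begin{enumerate}
\item It calls $\textsc{Search}(F,W\cup Y^+)$. Afterwards, $N$ contains some $g\in Y^+$.
\item It calls $\textsc{Search}(F\cup\{g\},W)$. Afterwards, $c(x)=\opt(F\cup\{g\})$.
\item It performs one $F$-step. Afterwards, neither $g$ nor any member of $Y\setminus Y^+$ is alive.
\item It calls $\textsc{Search}(F,W)$.
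\end{enumerate}
The first and the last call start with at most $\lfloor|Y|/2\rfloor$ alive constraints, and the second call starts with at most $|Y|$.

Let $T(e,q)$ be the largest number of non-degenerate pivots of a call with $d-|F|\le e$ and $|Y|<2^q$. Then $T(0,q)=T(e,0)=0$ and
\[
T(e,q)\le2\,T(e,q-1)+T(e-1,q)+1 .
\]
By induction, $T(e,q)\le2^q\binom{e+q}{q}-1\le(2e+2)^q$. The call $\textsc{Search}(\emptyset,\emptyset)$ ends at an optimal vertex, and we may take $e=d=n-m$ and $q=\lfloor\log_2n\rfloor+1$. The bound on the degenerate pivots holds for every execution of Algorithm~\ref{alg}. \qed
\end{proof}

Without degeneracy, the entering variable can do the work of the targets.

\begin{corollary}\label{cor:nondeg}
Consider a non-degenerate LP with an optimal vertex $x^\star$. From every feasible basis, some run of the antistalling rule with the fixed target $x^\star$ reaches an optimal vertex in $n^{O(\log n)}$ pivots.
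\end{corollary}

\begin{proof}
Let $Z$ be the set of constraints vanishing at $x^\star$, and call $\textsc{Search}(N\cap Z,\,Z\setminus N)$. Whenever the procedure asks for an $F$-step, non-degeneracy provides an improving $f\in N\setminus F$. At that moment $N\cap Z\subseteq F$, so $f(x^\star)>0$ and $f$ is eligible. We use the pivot on $f$ in place of the $F$-step. When the call stops, either the current vertex is optimal or $|N\cap Z|$ has increased. Hence $d$ calls suffice. \qed
\end{proof}

\section{Final Remarks}

The two theorems separate the roles of the guide and of the entering variable. With suitable guides, every entering choice is quasi-polynomial. With greedy guides, every entering choice is exponential on our LPs. Regarding the question of~\cite{ks} on how well the edge approximates the guide, our runs take $2^r$ steps that together close less than a $2^{-r}$ fraction of the gap, even when each guide promises all of it. A positive answer therefore needs assumptions on the LP, such as those in~\cite{ks,sanita}, or on the basis, as in~\cite{bks}.

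Our constraint matrices have exponentially large subdeterminants. We do not know whether a similar example exists with a totally unimodular matrix and a large right-hand side, for instance among minimum cost flow problems. We have also made no attempt to obtain an irredundant description, or to reduce the constant in $n=O(r)$.

Finally, a polynomial bound in Theorem~\ref{th:upper} would imply the monotone version of the polynomial Hirsch conjecture. It would be interesting to decide the converse: if all polyhedra have monotone paths of polynomial length to an optimum, must there always be guides under which the antistalling rule is polynomial?

\end{document}
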